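# An all-order expansion for the ratio of the largest eigenvalue to the trace of a Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nadler derived a correction to the Tracy–Widom approximation for the ratio of the largest eigenvalue to the average trace of a $p\times p$ null Wishart matrix with $n$ degrees of freedom. His formula has error $o(p^{-2/3})$ and rests on two regularity assumptions. We prove both assumptions for large $p$, and replace the formula by an expansion to all orders in derivatives of the finite-sample distribution of the largest eigenvalue. The result holds for real and complex data, and for the Laguerre ensemble with any fixed $\beta>0$, uniformly in $n\ge p$. The error is bounded relative to the upper tail probability of the largest eigenvalue, for all thresholds between $1$ and $1+O(\sqrt{p/n})$. When the number of terms is a small multiple of $p$, this relative error is exponentially small in $p$. For $p/n\to q\in(0,1]$ we also find the limiting ratio of the two tail probabilities at any fixed threshold above the spectral edge.

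*Keywords:* Wishart matrices; fixed-trace ensembles; Tracy–Widom distribution; asymptotic expansions; tail probabilities.

## 1. Introduction

Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of the sample covariance matrix of $n\ge p$ independent standard Gaussian vectors in $\mathbb R^p$ ($\beta=1$) or $\mathbb C^p$ ($\beta=2$). Put $b=\beta/2$ and $\eta=bnp$. The variables $\lambda_j=bn\ell_j$ have joint density proportional to

$$\prod_{j}\lambda_j^{b(n-p+1)-1}e^{-\lambda_j}\prod_{i<j}(\lambda_i-\lambda_j)_+^{\beta},\qquad \lambda_j>0. \tag{1.1}$$

We use (1.1) to define the model for every $\beta>0$. Our subject is the ratio

$$U=\frac{\ell_1}{T},\qquad T=\frac1p\sum_j\ell_j .$$

This statistic is used to test sphericity and to detect signals when the noise level is unknown [2, 16]. Thresholds for these tests are determined by its upper tail. Exact formulas based on Laplace inversion go back to Davis [4], and are a standard tool for fixed-trace ensembles [9, 10]. They become difficult to evaluate as $p$ grows.

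Fix centering and scaling constants $\mu=\mu_{np}$ and $\sigma=\sigma_{np}$ such that, as $p\to\infty$ and uniformly in $n\geq p$,

$$\sigma\sim n^{-1/2}p^{-1/6}\bigl(1+\sqrt{p/n}\bigr)^{4/3},\qquad \mu=\bigl(1+\sqrt{p/n}\bigr)^2+o(\sigma). \tag{1.2}$$

The constants with $n-\frac12$ and $p-\frac12$ used in [15, 16] are of this form. Let $F$ and $H$ be the distribution functions of $(\ell_1-\mu)/\sigma$ and $(U-\mu)/\sigma$. For every $\beta>0$, and along every sequence with $n\ge p\to\infty$, $F$ converges weakly to the Tracy–Widom distribution $TW_\beta$ [18, Theorem 1.4].

Nadler [16] observed that $TW_\beta$ approximates $H$ much less well than it approximates $F$. He explained this by showing that, when $p/n$ converges,

$$H(s)=F(s)-\tfrac12\delta^2\,TW_\beta''(s)+o(p^{-2/3}),\qquad \delta^2=\frac1\eta\Bigl(\frac\mu\sigma\Bigr)^2\asymp p^{-2/3}. \tag{1.3}$$

His theorem assumes that

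(i) $H'''$ is bounded uniformly in $p$ and $s$;

(ii) $F'\to TW_\beta'$ and $F''\to TW_\beta''$.

He outlined a proof of (ii) for $\beta=2$ and conjectured it for $\beta=1$. He also asked whether (i) can be proved or avoided.

Later work on $U$ includes a variance adjustment by Deo [5] and an importance sampling method by He and Xu [11]. The latter authors found numerically that the corrected Tracy–Widom tail approximation becomes negative at high thresholds. For $\ell_1$ itself, El Karoui [8] and Ma [15] proved rates of convergence. Bornemann [3] obtained higher-order terms, with proof for $\beta=2$ and under hypotheses for $\beta=1,4$. Such results do not transfer directly to $U$, because passing from $\ell_1=UT$ to $U$ is a deconvolution. We are not aware of a proof of (i), or of a refinement of (1.3) with a rigorous remainder.

In this paper we prove (i) and (ii) for all $\beta>0$ and large $p$, and we carry out the deconvolution to all orders. Define coefficients $a_j$ by

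$$\sum_{j\ge0}a_jt^j=e^{-t}\Bigl(1+\frac t\eta\Bigr)^{\eta-1}. \tag{1.4}$$

Our main result is that, for $p$ large, $n\geq p$ and every $1\le k\le p$,

$$\Bigl|H(s)-\sum_{j<2k}a_j\Bigl(\frac\mu\sigma+s\Bigr)^jF^{(j)}(s)\Bigr|\le\left[\frac{C}{p^{2/3}}\Bigl(k^{2/3}+\frac{1+s_+}{k}\Bigr)\right]^k\bigl(1-F(s)\bigr). \tag{1.5}$$

Here $\mu+\sigma s\ge1$ and $s\le Kp^{2/3}$, with $K$ any fixed constant. The first restriction loses nothing, since $U\ge1$. The second allows tail probabilities that are exponentially small in $p$. The constant $C$ does not depend on $n,p,s$ or $k$.

Section 2 proves (1.5), together with its differentiated forms, and deduces (1.3) and the next term. Section 3 treats tail probabilities. Three lemmas about $\ell_1$ are proved in the appendix.

## 2. Expansion of the distribution of the ratio

We use the notation

$$\bar F=1-F,\quad \bar H=1-H,\quad x=\mu+\sigma s,\quad \omega_s=\frac\mu\sigma+s,\quad \langle s\rangle=1+s_+ .$$

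For fixed $K\ge1$ let

$$\mathcal I_K=\{s:\ x\ge1,\ s\le Kp^{2/3}\}.$$

For $x\ge 1$ put $L=p+\sqrt n\,(x-1)$. Note that $L\le2p$ on $\mathcal I_K$ when $p$ is large.

Positive constants $c,C$ may change from line to line. They may depend on $\beta$, on the choice made in (1.2), and on parameters declared fixed, but never on $n,p,s,k$. Throughout, $n\ge p$, and $p$ is large in terms of the fixed parameters.

Let $S=\sum_j\lambda_j=\eta T$. By the homogeneity of (1.1), $S$ is independent of $U$ and has the gamma density $g(y)=y^{\eta-1}e^{-y}/\Gamma(\eta)$. Define

$$G(x)=\Pr[\ell_1>x],\qquad \psi(u)=\mathbb E\bigl[e^{-iuS};\ \ell_1>x\bigr].$$

We need the following three lemmas.

**Lemma 1.** *(a) If $x\ge\frac12$ and $s\le Kp^{2/3}$, then $\bar F(s)\ge e^{-Cp}$ and $F'(s)\le C\langle s\rangle^{1/2}\bar F(s)$. If $C\le s\le Kp^{2/3}$, then $F'(s)\ge cs^{1/2}\bar F(s)$.*

*(b) We have $F(s)\le Ce^{-cs^2}$ for $s\le0$, $\bar F(s)\le Ce^{-cs^{3/2}}$ for $0\le s\le p^{2/3}$, and $\bar F(s)\le Ce^{-c\sqrt L}$ for $s\ge p^{2/3}$.*

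**Lemma 2.** *The function $G$ extends analytically to the right half-plane, and $\psi(u)=(1+iu)^{-\eta}G(x(1+iu))$. For $s\in\mathcal I_K$ and complex $z$ with $|z|\le2p^{1/6}$,*

$$|\bar F(s+z)|\le C\bar F(s)\exp\bigl(C\langle s\rangle^{1/2}|z|+C|z|^6\bigr). \tag{2.1}$$

*For fixed $\epsilon>0$, $s\in\mathcal I_K$ and $|u|\ge\epsilon/\sqrt n$,*

$$|\psi(u)|\le Ce^{-cp}\bar F(s). \tag{2.2}$$

**Lemma 3.** *For each fixed integer $M\ge1$, all $x\ge1$ and all real $u\ne0$,*

$$|\psi(u)|\le C\Bigl(\frac{L^5}{\sqrt\eta\,|u|}\Bigr)^M .$$

With $a_j$ as in (1.4), let

$$R_k(s)=H(s)-\sum_{j<2k}a_j\,\omega_s^j\,F^{(j)}(s).$$

**Theorem 2.1.** *Fix $\beta>0$, $K\ge1$ and an integer $d\ge0$. There are constants $C$ and $p_0$ such that, for all $n\ge p\ge p_0$, the function $H$ is $d$ times continuously differentiable and*

$$|R_k^{(d)}(s)|\le\langle s\rangle^{d/2}\left[\frac{C}{p^{2/3}}\Bigl(k^{2/3}+\frac{\langle s\rangle}k\Bigr)\right]^k\bar F(s) \tag{2.3}$$

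*for all $1\le k\le p$ and $s\in\mathcal I_K$.*

For fixed $k$, the error relative to $\bar F(s)$ is $O\bigl((\langle s\rangle p^{-2/3})^k\bigr)$. For $k=\lfloor\epsilon p\rfloor$ with $\epsilon$ small and fixed, the bracket in (2.3) is at most $1/e$ when $p$ is large. Hence

$$|R_k(s)|\le e^{-cp}\,\bar F(s)\qquad\text{for all }s\in\mathcal I_K .$$

Differentiating (1.4) gives the recurrence

$$a_{j+1}=-\frac1\eta\Bigl(a_j+\frac{a_{j-1}}{j+1}\Bigr),\qquad a_{-1}=0,\quad a_0=1 .$$

In particular,

$$a_1=-\frac1\eta,\quad a_2=-\frac1{2\eta}+\frac1{\eta^2},\quad a_3=O(\eta^{-2}),\quad a_4=\frac1{8\eta^2}+O(\eta^{-3}),\quad a_5=O(\eta^{-3}). \tag{2.4}$$

The first few orders already answer the questions raised in [16].

**Corollary 2.2.** *Fix $\beta>0$. The following hold as $p\to\infty$, uniformly in $n\ge p$.*

*(a) For each fixed $d\ge0$, the function $TW_\beta^{(d)}$ is bounded, and*

$$\sup_{\mathbb R}|H^{(d)}-TW_\beta^{(d)}|\to0,\qquad \sup_{\mathcal I_1}|F^{(d)}-TW_\beta^{(d)}|\to0 .$$

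*Thus (i) holds for large $p$, and (ii) holds.*

*(b) Put $\vartheta=\eta(\sigma/\mu)^3\asymp\sqrt{p/n}$. Uniformly on $\mathcal I_1$,*

$$H=F-\tfrac12\delta^2F''+\delta^4\Bigl[\tfrac18F^{(4)}-\vartheta\,(sF')'\Bigr]+O(p^{-2}). \tag{2.5}$$

*Moreover, $\sup_{\mathcal I_1}|H-F+\frac12\delta^2F''|\asymp p^{-4/3}$.*

*(c) Formula (1.3) holds uniformly in $s\in\mathbb R$.*

The proofs use a standard interpolation inequality. On an interval of length $h$, for $0\le d<M$,

$$\sup|f^{(d)}|\le C_M\bigl(h^{-d}\sup|f|+h^{M-d}\sup|f^{(M)}|\bigr). \tag{2.6}$$

*Proof of Theorem 2.1.* We write $\bar H$ as the classical inversion integral and expand the integrand about the saddle point. This scheme is familiar from analytic de-Poissonization [12]. The estimates that justify it here are Lemmas 2 and 3.

*Step 1: inversion.* By independence, $\psi$ is the Fourier transform of the continuous function $y\mapsto g(y)\Pr[U>x\eta/y]$, extended by zero to $y\le0$. For $x\ge1$, Lemma 3 allows us to invert:

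$$g(y)\Pr[U>x\eta/y]=\frac1{2\pi}\int e^{iuy}\psi(u)\,du. \tag{2.7}$$

It also allows us to differentiate (2.7) any fixed number $M$ of times. Thus $H\in C^M(\mathbb R)$. We claim that

$$|H^{(M)}(s)|\le L^{C_M}\qquad\text{whenever }x\ge1. \tag{2.8}$$

Set $y=\eta+\sqrt\eta\,\theta$. We have $g(\eta)\asymp\eta^{-1/2}$, and $g(\eta)/g(y)$ is analytic and uniformly bounded on the disc $|\theta|\le1$. By Lemma 3 with exponent $M+2$, and since $|\psi|\le1$, the first $M$ derivatives of $\Pr[U>x\eta/y]$ at $\theta=0$ are bounded by a power of $L$. This probability equals $\bar H(s')$, where $\theta=\sqrt\eta\,(x/(\mu+\sigma s')-1)$. The $j$th derivative of $\theta$ at $s'=s$ has modulus $j!\sqrt\eta\,(\sigma/x)^j\le C_jp^{1/3}$. The chain rule gives (2.8).

Taking $y=\eta$ in (2.7) and using Lemma 2, we obtain

$$\bar H(s)=\int w(u)\,\bar F(s+iu\omega_s)\,du,\qquad w(u)=\frac{e^{iu\eta}(1+iu)^{-\eta}}{2\pi g(\eta)}. \tag{2.9}$$

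Here $|w(u)|\le C\sqrt\eta\,(1+u^2)^{-\eta/2}$. The function in (1.4) is $g(\eta+t)/g(\eta)$, so

$$\int w(u)(iu)^j\,du=\frac{g^{(j)}(\eta)}{g(\eta)}=j!\,a_j\qquad(j<\eta-1). \tag{2.10}$$

Let $u_0=\epsilon/\sqrt n$, with $\epsilon$ to be fixed below. Write $\bar H=V+W$, where $V$ and $W$ are the contributions to (2.9) of $|u|\le u_0$ and $|u|>u_0$.

*Step 2: low frequencies.* Take $s_0\in\mathcal I_K$ and put $\Lambda=\langle s_0\rangle^{1/2}\le Cp^{1/3}$. Let $s$ range over the complex disc $|s-s_0|\le1/\Lambda$. On this disc $|\omega_s|\asymp\sqrt n\,p^{1/6}$. By (2.1), the function $\phi(z)=\bar F(s+z)/\bar F(s_0)$ satisfies

$$|\phi(z)|\le Ce^{C\Lambda|z|+C|z|^6},\qquad |z|\le p^{1/6}.$$

Let $P$ be its Taylor polynomial of degree $2k-1$ at $0$, and put $R=\min(k/\Lambda,k^{1/6})$. On $|z|\le R$ we have $|\phi|\le C^k$. Hence the $j$th Taylor coefficient has modulus at most $C^kR^{-j}$. For any fixed $c'>0$ it follows that

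$$|P(z)|\le C^k(|z|/R)^{2k}\qquad\text{if }|z|\ge c'R. \tag{2.11}$$

For $|z|\le R/2$, sum the tail of the Taylor series. For $|z|>R/2$, bound $\phi$ and $P$ separately. In both cases,

$$|\phi(z)-P(z)|\le C^k(|z|/R)^{2k}e^{C\Lambda|z|+C|z|^6},\qquad|z|\le p^{1/6}. \tag{2.12}$$

Now put $z=iu\omega_s$ and $v=\sqrt\eta\,u$. Then $|z|\le Cp^{-1/3}|v|$, so $\Lambda|z|\le C|v|$. If $|u|\le u_0$, then $|z|\le C\epsilon p^{1/6}$, and therefore $|z|^6\le C\epsilon^4v^2$. Fix $\epsilon$ so small that, in this range, $|z|\le p^{1/6}$ and the term $C|z|^6$ in (2.12) is at most $v^2/8$. Since $(1+u^2)^{-\eta/2}\le e^{-v^2/4}$ there,

$$\int_{|u|\le u_0}|w|\,|\phi-P|\,du\le\Bigl(\frac{C}{p^{2/3}R^2}\Bigr)^k\int|v|^{2k}e^{-v^2/8+C|v|}\,dv\le\Bigl(\frac{Ck}{p^{2/3}R^2}\Bigr)^k .$$

The same computation with $\phi$ alone shows that $|V|\le C$ on the disc.

If $|u|>u_0$, then $|z|\ge c'R$, so (2.11) applies. Since $\eta\ge4k$, Bernoulli's inequality gives $u^{2k}(1+u^2)^{-\eta/4}\le(4k/\eta)^k$. Also $\sqrt\eta\int(1+u^2)^{-\eta/4}du\le C$. Hence $\int_{|u|>u_0}|w||P|\,du$ obeys the same bound as the last integral.

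Using (2.10) and $k/R^2=\max(\Lambda^2/k,k^{2/3})$, we conclude that

$$\Bigl|V(s)-\sum_{j<2k}a_j\omega_s^j\bar F^{(j)}(s)\Bigr|\le\left[\frac C{p^{2/3}}\Bigl(k^{2/3}+\frac{\Lambda^2}k\Bigr)\right]^k\bar F(s_0) \tag{2.13}$$

throughout the disc. The difference on the left is analytic in $s$. By Cauchy's estimate, its $d$th derivative at $s_0$ is bounded by $d!\,\Lambda^d$ times the right side.

*Step 3: high frequencies.* Let $s\in[s_0,s_0+1]\subset\mathcal I_{K+1}$. Then

$$|W(s)|\le C\sqrt\eta\int_{|u|>u_0}|\psi(u)|\,du .$$

With $c$ as in (2.2), use (2.2) for $\sqrt\eta|u|\le e^{cp/2}$ and Lemma 3 for larger $|u|$. This gives

$$|W(s)|\le Ce^{-cp/2}\bar F(s)+C_M\,p^{5M}e^{-c(M-1)p/2}.$$

Since $\bar F(s)\ge e^{-Cp}$, a large fixed $M$ yields $|W(s)|\le Ce^{-c_1p}\bar F(s_0)$ for some $c_1>0$.

Suppose $d\ge1$, and put $h=e^{-c_1p/(2d)}$. For each fixed $M$, (2.8) and Cauchy's estimate for $V$ give $|W^{(M)}|\le p^{C_M}$ on $[s_0,s_0+h]$. Apply (2.6) with $M$ large, and use $\bar F(s_0)\ge e^{-Cp}$ again. We obtain

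$$|W^{(d)}(s_0)|\le Ce^{-c_1p/2}\bar F(s_0). \tag{2.14}$$

Finally, $\log y\le y$ implies

$$\bigl[A(k/p)^{2/3}\bigr]^k\ge\exp\bigl(-\tfrac23A^{-3/2}p\bigr)\qquad(A>0).$$

So (2.14) is absorbed by the right side of (2.3) once $C$ is large enough. Since $R_k=-(V+W)+\sum_{j<2k}a_j\omega_s^j\bar F^{(j)}$, the theorem follows. □

*Proof of Corollary 2.2.* By (2.1) and Cauchy's estimate,

$$|F^{(d)}(s)|\le C\langle s\rangle^{d/2}\bar F(s)\qquad(d\ge1,\ s\in\mathcal I_K). \tag{2.15}$$

Together with Lemma 1(b), this gives

$$|F^{(d)}(s)|\le Ce^{-c|s|^{3/2}}\qquad(d\ge1,\ s\in\mathcal I_1). \tag{2.16}$$

For $s\le-1$ we used (2.6) here, with $M=d+1$ and $h=e^{-c's^2}$ for a small $c'$.

By (2.1) with $s=0$, the functions $F$ are locally uniformly bounded in $\mathbb C$. Weak convergence and Vitali's theorem show that $TW_\beta$ is entire, and that $F\to TW_\beta$ locally uniformly with all derivatives. Since $\mathcal I_1\supset[-cp^{2/3},p^{2/3}]$, the bound (2.16) holds for $TW_\beta$ on all of $\mathbb R$. The assertion about $F$ in (a) follows.

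Theorem 2.1 with $k=1$, together with $\omega_s/\eta=O(p^{-4/3})$, gives $H^{(d)}-F^{(d)}\to0$ uniformly on $\mathcal I_1$. To the left of $\mathcal I_1$ we have $H=0$. To the right, independence gives

$$\bar H(s)\le\frac{\bar F(s)}{\Pr[T\ge1]}\le C\bar F(s)\le Ce^{-c\sqrt L}.$$

Then (2.6) and (2.8) give $|H^{(d)}(s)|\le Ce^{-c\sqrt L}$ there, for $d\geq 1$. This proves (a).

For (b), take $k=3$. The remainder is $O(p^{-2})$ by Lemma 1(b). Insert (2.4) and use (2.16), along with

$$\omega_0^2/\eta=\delta^2,\qquad \omega_0/\eta=\vartheta\delta^4,\qquad \omega_0^{-1}=O(p^{-2/3}),\qquad \eta^{-1}=O(p^{-2}).$$

This gives (2.5).

To prove the lower bound in (b), pass to a subsequence with $\vartheta\to\vartheta_0\ge0$, and write $f=TW_\beta'$. The bracket in (2.5) tends to $(\frac18f''-\vartheta_0sf)'$. If this limit vanished identically, decay at infinity would give $f''=8\vartheta_0sf$. Then $f$ would be nonnegative and concave on $(-\infty,0]$, with limit $0$ at $-\infty$. It would vanish there, and hence everywhere by analyticity, which is impossible.

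On $\mathcal I_1$, part (c) follows from (a) and (b). Outside $\mathcal I_1$, both $H-F$ and $TW_\beta''$ are $O(e^{-cp})$. For $H-F$ this follows from Lemma 1(b), monotonicity and $\bar H\le C\bar F$. For $TW_\beta''$ it follows from (2.16). □

**Remarks.** i) A rate of convergence for $F$ gives a rate in (1.3) itself. Suppose $|F-TW_\beta|\le Cp^{-2/3}$ on $[s_0-1,\infty)$. Ma [15, Theorem 1] proved this, with his centering and scaling, for $\beta=1$, $p$ even, $n\neq p$ and $n/p$ tending to a finite limit. Then the error in (1.3) is $O(p^{-4/3}\log^2p)$ for $s\ge s_0$.

Indeed, for $s\in\mathcal I_1$ the difference $F-TW_\beta$ is uniformly bounded on the disc of radius 2 about $s$, by (2.1) and Lemma 1(b). Its Taylor polynomial of degree $\lceil\log_2p\rceil$ is therefore within $C/p$ of it on $[s-1,s+1]$. Bernstein's inequality for polynomials gives $|F''(s)-TW_\beta''(s)|\le Cp^{-2/3}\log^2p$. Now apply (2.5).

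ii) The theorem expresses $H$ through the finite-sample distribution $F$. It does not supply an expansion of $F$ about $TW_\beta$, but any such expansion that can be differentiated may be substituted into it. We have not computed numerical values of $C$ and $p_0$.

iii) For Gaussian data with $p>n$, transposing the data matrix multiplies both $\ell_1$ and $U$ by $n/p$. That case therefore reduces to the one treated here.

## 3. Tail probabilities

Because the error in Theorem 2.1 is relative, it shows how far into the tail $U$ may be replaced by $\ell_1$. In the complex case the two statistics are known to have the same upper large deviation rate [2]. The next result compares the probabilities themselves.

**Corollary 3.1.** *Fix $\beta>0$ and let $n\ge p\to\infty$.*

*(a) For fixed $K$, uniformly in $n$ and in $s\in\mathcal I_K$,*

$$\bar H(s)=\bar F(s)\bigl(1+O(\langle s\rangle p^{-2/3})\bigr).$$

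*(b) Suppose $p/n\to q\in(0,1]$, and put $x_\pm=(1\pm\sqrt q)^2$. For every fixed $x>x_+$,*

$$\frac{\Pr[U>x]}{\Pr[\ell_1>x]}\longrightarrow\exp\Bigl(-\frac\beta{4q}(x-x_-)(x-x_+)\Bigr).$$

Thus the two tails are asymptotically equal for $s=o(p^{2/3})$. By (b), this range cannot be extended to $s\asymp p^{2/3}$.

*Proof.* Part (a) follows from Theorem 2.1 with $k=1$ and from (2.15).

For (b), we first find the local decay rate of the density $f$ of $\lambda_1$. Fix $h>0$ and let $y/(bn)\to x$. Let $\pi_y$ be the conditional density of $(\lambda_2,\dots,\lambda_p)$ given $\lambda_1=y$. By (1.1),

$$\frac{f(y-h)}{f(y)}=e^h\Bigl(1-\frac hy\Bigr)^{b(n-p+1)-1}\mathbb E_{\pi_y}\Phi,\qquad \Phi=\prod_{j\ge2}\Bigl(1-\frac h{y-\lambda_j}\Bigr)^\beta\mathbf 1_{\{\lambda_j<y-h\}} .$$

The function $\Phi$ is nonincreasing and takes values in $[0,1]$.

Let $\pi_\infty$ be the density (1.1) with parameters $(n-1,p-1)$. The function $t\mapsto t_+^\beta$ is log-concave, so the kernel $(a-a')_+^\beta$ is totally positive of order two. Hence

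$$\pi_{y_2}(u\vee v)\,\pi_{y_1}(u\wedge v)\ge\pi_{y_2}(u)\,\pi_{y_1}(v)\qquad(y_1\le y_2\le\infty).$$

By the Holley–Preston theorem [13, Theorem 2.2], this inequality implies that $\pi_{y_2}$ stochastically dominates $\pi_{y_1}$. Therefore

$$\mathbb E_{\pi_\infty}\Phi\le\mathbb E_{\pi_y}\Phi\le\mathbb E[\Phi\mid\lambda_1\le y].$$

The last conditioning event has probability tending to one. Under both outer laws, the empirical distribution of the $\lambda_j/(bn)$ converges in probability to the Marchenko–Pastur law $\nu_q$ [7]. By Lemma 1, their maximum is at most $x_++o(1)$ in probability. Both outer expectations therefore tend to $e^{-2hq\,m(x)}$, where

$$m(x)=\int\frac{\nu_q(dt)}{x-t}=\frac{x-1+q-\sqrt{(x-x_-)(x-x_+)}}{2qx}.$$

It follows that

$$\frac{f(y-h)}{f(y)}\to e^{h\varrho},\qquad\varrho=\frac{\sqrt{(x-x_-)(x-x_+)}}x .$$

This convergence is uniform for $y\in[bnx,bnx+\sqrt p]$. By Lemma 1(a), the hazard rate of $\lambda_1$ is bounded below on this interval. Hence $\Pr[\lambda_1>bnx+\sqrt p-h]=o(G(x))$. Integrating over the interval gives

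$$\Pr[\lambda_1>bnx-h]/G(x)\to e^{h\varrho}.$$

Put $\phi_p(z)=G(x(1+z/\sqrt\eta))/G(x)$ and $\kappa=x\varrho\sqrt{b/q}$. By the last display and monotonicity, $\phi_p(z)\to e^{-\kappa z}$ for real $z<0$. By (2.1), the $\phi_p$ are locally uniformly bounded in $\mathbb C$. Vitali's theorem gives

$$\eta^{-j/2}\omega_s^j\,\bar F^{(j)}(s)/\bar F(s)=\phi_p^{(j)}(0)\to(-\kappa)^j .$$

By (1.4), $\eta^{j/2}a_j$ tends to the coefficient of $t^j$ in $e^{-t^2/2}$. For each fixed $k$, Theorem 2.1 now gives

$$\limsup_{p\to\infty}\Bigl|\frac{\bar H(s)}{\bar F(s)}-\sum_{j<k}\frac{(-\kappa^2/2)^j}{j!}\Bigr|\le\Bigl(\frac Ck\Bigr)^k .$$

Let $k\to\infty$, and note that $\kappa^2/2=\beta(x-x_-)(x-x_+)/(4q)$. □

## Appendix A. Proofs of the lemmas

We use the bidiagonal model of Dumitriu and Edelman [6]. Let $\xi_1,\dots,\xi_{2p-1}$ be independent gamma variables with unit scale and shapes

$$\nu_{2j-1}=b(n-j+1),\qquad\nu_{2j}=b(p-j).$$

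Put $\xi_0=0$ and $\chi_i=\sqrt{\xi_i}$. The symmetric tridiagonal $p\times p$ matrix $J$ with

$$J_{jj}=\xi_{2j-2}+\xi_{2j-1},\qquad J_{j,j+1}=\chi_{2j-1}\chi_{2j}$$

has eigenvalue density (1.1), and $S=\sum_i\xi_i$. The symmetric tridiagonal $2p\times2p$ matrix $Z$ with zero diagonal and $Z_{i,i+1}=\chi_i$ has eigenvalues $\pm\sqrt{\lambda_j}$. Let $\rho=\sqrt{\lambda_1}$ be its largest eigenvalue.

Call the pair of indices $\{2j-1,2j\}$ *cell* $j$. Let $\rho_m$ be the largest eigenvalue of $Z$ restricted to the first $m$ cells. Let $\rho_m'$ be the largest eigenvalue of $Z$ restricted to the remaining cells. Put

$$\rho_*=\sqrt{bn}+\sqrt{bp},\qquad r(t)=\rho_*+tp^{-1/6},\qquad\Psi(t)=\Pr[\rho>r(t)].$$

The gamma Chernoff bound and the inequality $z-1-\log z\ge(\sqrt z-1)^2$ give

$$\Pr\bigl[|\chi_i-\sqrt{\nu_i}|>a\bigr]\le2e^{-a^2}. \tag{A.1}$$

Hence the variables $\zeta_i=\chi_i-\mathbb E\chi_i$ are uniformly sub-Gaussian. Since $\mathbb E\chi_i^2=\nu_i$, we also have $0\le\sqrt{\nu_i}-\mathbb E\chi_i\le C/\sqrt{\nu_i}$.

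### A.1. Proof of Lemma 1

We first prove three bounds, for any fixed $K$:

$$\Psi(t)\le C\exp\bigl(-ct\min(t^{1/2},p^{1/3})\bigr)\qquad(t\ge0), \tag{A.2}$$

$$\Pr[\rho_m\le r(-t)]\le Ce^{-ct^2}\qquad(t\ge0,\ p^{1/3}\le m\le p), \tag{A.3}$$

$$\Psi(t)\ge e^{-Ct^{3/2}}\qquad(1\le t\le Kp^{2/3}). \tag{A.4}$$

Estimates of this kind are due to Ledoux and Rider [14]. We follow their quadratic form method, and include the details to cover all $\beta>0$ and $n\geq p$.

*Proof of (A.2).* We may assume $t\ge1$. Let $v\ge0$ be the unit eigenvector for $\rho$. The means $\mathbb E\chi_i$ are at most $e_i$, where

$$e_{2j-1}=\sqrt{bn},\qquad e_{2j}=\sqrt{bp}\,\Bigl(1-\frac j{2p}\Bigr).$$

Put $c_1=\sqrt b/6$. Then $e_i\ge c_1\sqrt p$ for $1\le i<2p$. With the convention $e_0=e_{2p}=0$, we also have $e_{i-1}+e_i\le\rho_*-c_1i/\sqrt p$ for $1\le i\le2p$. Writing $2v_iv_{i+1}=v_i^2+v_{i+1}^2-(v_{i+1}-v_i)^2$, we get

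$$\rho-\rho_*\le-c_1\sqrt p\sum_i(v_{i+1}-v_i)^2-\frac{c_1}{\sqrt p}\sum_iiv_i^2+2\sum_i\zeta_iv_iv_{i+1}.$$

Let $l=\lceil2p^{1/3}/\sqrt t\rceil$. Split $\{1,\dots,2p-1\}$ into consecutive blocks $I_0,I_1,\dots$ with lengths in $[l,2l)$. Let $M_j$ be the maximum of $|\sum\zeta_i|$ over subintervals of $I_j$. Doob's inequality gives $\Pr[M_j>a]\le2e^{-ca^2/l}$. Put

$$P_j=\sum_{i\in I_j\cup(I_j+1)}v_i^2,\qquad D_j=\sum_{i\in I_j}(v_{i+1}-v_i)^2 .$$

On $I_j$, the sequence $v_iv_{i+1}$ has minimum at most $P_j/l$ and total variation at most $2\sqrt{P_jD_j}$. Summation by parts gives

$$2\Bigl|\sum_{i\in I_j}\zeta_iv_iv_{i+1}\Bigr|\le2M_j\Bigl(\frac{P_j}l+2\sqrt{P_jD_j}\Bigr)\le c_1\sqrt p\,D_j+\Bigl(\frac{\sqrt p}{l^2}+\frac{CM_j^2}{\sqrt p}\Bigr)P_j .$$

Since $\sum_jP_j\le2$ and $\sum_iiv_i^2\ge\frac12\sum_jjlP_j$, it follows that

$$\rho-\rho_*\le\tfrac12tp^{-1/6}+2p^{-1/2}\max_j\bigl(CM_j^2-\tfrac12c_1jl\bigr)_+ .$$

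A union bound yields

$$\Psi(t)\le2\sum_{j\ge0}e^{-c(tp^{1/3}+jl)/l}\le Ce^{-ctp^{1/3}/l},$$

which implies (A.2).

*Proof of (A.3) and (A.4).* For $2\le l\le p/2$, put $\varphi_j=(l+1)^{-1/2}\sin\frac{\pi j}{l+1}$. Use the unit vector equal to $\varphi_j$ on cell $j\le l$ and to zero elsewhere. Then $\rho_l\ge X+X'$, where

$$X=\sum_{j\le l}2\varphi_j^2\chi_{2j-1},\qquad X'=\sum_{j<l}2\varphi_j\varphi_{j+1}\chi_{2j}.$$

The coefficients are at most $2/l$. They sum to $1$ in $X$ and to $\cos\frac\pi{l+1}$ in $X'$. So $X$ and $X'$ are sub-Gaussian about their means with variance parameter $C/l$, and

$$\mathbb E(X+X')\ge\rho_*-\frac{Cl}{\sqrt p}-\frac{C\sqrt p}{l^2},\qquad\mathbb EX'\ge c\sqrt p .$$

Taking $l=\lfloor p^{1/3}\rfloor$ proves (A.3).

For (A.4), take $l=\lceil p^{1/3}/\sqrt t\rceil+1\asymp p^{1/3}/\sqrt t$ and $\theta=C_1tp^{-2/3}$. Let $\mathbb Q$ be the law obtained by multiplying $\chi_2,\chi_4,\dots,\chi_{2l-2}$ by $1+\theta$. If $C_1$ is large, the estimates above and Chebyshev's inequality give $\mathbb Q[\rho>r(t)]\ge\frac12$. The relative entropy of $\mathbb Q$ with respect to the original law is

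$$\mathcal H=\sum_{j<l}\nu_{2j}\bigl[(1+\theta)^2-1-2\log(1+\theta)\bigr]\le2blp\,\theta^2\le Ct^{3/2}.$$

The entropy inequality gives $\log\Psi(t)\ge-2(\mathcal H+\log2)$. This proves (A.4).

*The hazard rate.* In the variables $\log\lambda_j$, the law (1.1) has a log-concave density. By Prékopa's theorem [17], $\Pr[\rho>e^u]$ is log-concave in $u$; see [1] for related log-concavity results. Thus, with $\kappa=-\Psi'/\Psi$, the function $r(t)\kappa(t)$ is nondecreasing. Consequently $\kappa(t)\le C\kappa(t')$ whenever $r(t)\ge\rho_*/4$ and $t\le t'\le2Kp^{2/3}$.

Put $t_1=\max(t,1)$. Integrating over $[t_1,2t_1]$ and using (A.4) gives

$$\kappa(t)\le C\langle t\rangle^{1/2}\qquad\bigl(r(t)\ge\rho_*/4,\ t\le Kp^{2/3}\bigr). \tag{A.5}$$

Integrating over $[0,t]$, and using (A.2) and $\Psi(0)\ge c$, gives

$$\kappa(t)\ge c\sqrt t\qquad(C\le t\le Kp^{2/3}). \tag{A.6}$$

To return to the variable $s$, note that $\bar F(s)=\Psi(t)$ with $t=p^{1/6}(\sqrt{bnx}-\rho_*)$. By (1.2), $t=o(1)$ at $s=0$, and $dt/ds\asymp x^{-1/2}$. If $x\ge\frac12$, then $r(t)\ge\rho_*/4$. If $s\ge p^{2/3}$, then $t\ge cp^{2/3}$ and $\sqrt n(\sqrt x-1)\le Ct$, so $L\le Ct^2$. Lemma 1 now follows from (A.2)–(A.6). □

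For later use, integrating (A.6) over $[t+3h/4,t+h]$ gives

$$\Psi(t+h)\le Ce^{-ch^{3/2}}\Psi(t)\qquad(h\ge0,\ t\ge-h/2,\ t+h\le Kp^{2/3}). \tag{A.7}$$

### A.2. Proof of Lemma 2

It is well known that the first $O(p^{1/3})$ cells govern the typical behavior of $\rho$ [18]. We need a version of this fact that remains valid after conditioning on a rare event.

**Proposition A.1.** *For $t\le Kp^{2/3}$ and $1\le m\le p$,*

$$\Pr[\rho_m\le r(t)<\rho]\le C\langle t\rangle^{1/2}\exp\bigl(-cm^{3/2}p^{-1/2}\bigr)\,\Psi(t).$$

*Proof.* We will choose constants $B$ and $\epsilon_0$, then a small $\epsilon\le\epsilon_0/2$, and finally a large $C_0$. We may assume $m\ge C_0p^{1/3}$. Put

$$r=r(t),\qquad l=\lfloor m/3\rfloor,\qquad h=\epsilon lp^{-1/3},\qquad \Delta=hp^{-1/6}=\epsilon l/\sqrt p .$$

Then $h^{3/2}\asymp m^{3/2}p^{-1/2}\le p$. If $t\le-h/2$, the result follows from (A.3) and $\Psi(t)\ge c$. So assume $t>-h/2$.

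*Step 1: large entries are unlikely.* Let $\mathcal G$ be the event that $\chi_i\le B\sqrt p$ for all even $i$ and $\chi_i\le r-\epsilon_0\sqrt p$ for all odd $i$. We show that

$$\Pr[\mathcal G^c]\le Ce^{-cp}\Psi(t). \tag{A.8}$$

For the even entries this follows from (A.1) and $\Psi(t)\ge e^{-Cp}$, if $B$ is large.

Each odd entry is stochastically dominated by $\chi_1$. Put $C_1=\sqrt b+K+1$. With probability at least $\frac12$, and independently of $\chi_1$, we have $\chi_2\ge\frac12\sqrt{bp}$ and $\chi_3\ge r-C_1\sqrt p$. Fix $\theta>0$ so small that

$$2\epsilon_0:=\tfrac12\sqrt b\,\sin\theta\cos\theta-C_1\sin^2\theta>0 .$$

If also $\chi_1>r-\epsilon_0\sqrt p$, the test vector $2^{-1/2}(\cos\theta,\cos\theta,\sin\theta,\sin\theta,0,\dots)$ shows that $\rho>r+\epsilon_0\sqrt p$. By (A.7),

$$\Pr[\chi_1>r-\epsilon_0\sqrt p]\le2\Psi(t+\epsilon_0p^{2/3})\le Ce^{-cp}\Psi(t).$$

A union bound proves (A.8).

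*Step 2: the lower block is unlikely to come close to $r$.* Let $\mathcal E$ be the event that $\rho_l'>r-\Delta$ and that the entries $\chi_i$ with $i>2l$ satisfy the bounds defining $\mathcal G$. On $\mathcal E$, let $v\ge0$ be the unit eigenvector for $\rho'_l$, and put $\varpi=2\sum_{i\text{ even}}v_iv_{i+1}$. Since $2\sum_{i\text{ odd}}v_iv_{i+1}\le1$,

$$r-\epsilon\sqrt p<\rho_l'\le r-\epsilon_0\sqrt p+B\sqrt p\,\varpi .$$

Hence $\varpi\ge\epsilon_0/(2B)$.

Add to each $\xi_i$ with $i>2l$ an independent gamma variable $\gamma_i$ of shape $bl$. Since $\nu_i+bl=\nu_{i-2l}$, the largest eigenvalue $\tilde\rho$ of the modified lower block has the law of $\rho_{p-l}$. Recall that $\rho_{p-l}\le\rho$.

On $\mathcal E$, if $i$ is even and $\gamma_i\ge bl/2$, the entry $\chi_i$ increases by at least $c_2l/\sqrt p$. Here $c_2$ depends only on $b$ and $B$. Each inequality $\gamma_i\ge bl/2$ fails with probability at most $\frac14$. By Markov's inequality, with conditional probability at least $\frac12$ the indices where it holds contribute at least half of $\varpi$. In that case

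$$\tilde\rho\ge\rho_l'+\frac{c_2\epsilon_0}{4B}\frac l{\sqrt p}>r+\Delta,$$

provided $\epsilon\le c_2\epsilon_0/(8B)$. By (A.7),

$$\Pr[\mathcal E]\le2\Psi(t+h)\le Ce^{-ch^{3/2}}\Psi(t). \tag{A.9}$$

*Step 3: otherwise the eigenvector decays.* Work on the event $\mathcal G\cap\{\rho_l'\le r-\Delta\}\cap\{\rho>r\}$, and let $v\ge0$ be the unit eigenvector for $\rho$. We use Agmon's method of exponential weights. If $f$ takes the value $f_j$ on cell $j$, then $Zv=\rho v$ gives

$$\langle fv,(\rho-Z)fv\rangle=\sum_j\chi_{2j}(f_{j+1}-f_j)^2v_{2j}v_{2j+1}. \tag{A.10}$$

Take $f_j=e^{\alpha(j-l)_+}-1$, where $\alpha^2=\Delta/(8B\sqrt p)\le1$. The vector $fv$ vanishes on the first $l$ cells, so the left side of (A.10) is at least $\Delta\|fv\|^2$. Since $0\le f_{j+1}-f_j\le2\alpha(f_j+1)$, the right side is at most

$$2B\sqrt p\,\alpha^2\|(f+1)v\|^2\le\tfrac12\Delta\bigl(\|fv\|^2+1\bigr).$$

Thus $\|fv\|\le1$. We have $\alpha l\asymp h^{3/2}$, and $\alpha l\ge2$ if $C_0$ is large. Hence the squared norm of $v$ on the cells $j\ge2l$ is at most $4e^{-2\alpha l}\le\frac12$.

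Apply (A.10) again, now with $f_j=1$ for $j\le2l$, $f_j=0$ for $j\ge3l$, and $f_j$ linear in between. The left side is at least $\frac12(\rho-\rho_m)$. The right side is at most $2B\sqrt p\,l^{-2}e^{-2\alpha l}$. Since $l\geq p^{1/3}$,

$$\rho-\rho_m\le4Bp^{-1/6}e^{-2\alpha l}.$$

If also $\rho_m\le r$, then $r<\rho\le r(t+4Be^{-2\alpha l})$. By (A.5), the latter event has probability at most $C\langle t\rangle^{1/2}e^{-2\alpha l}\Psi(t)$. Adding (A.8) and (A.9) proves the proposition. □

We now prove Lemma 2. For $x>0$ let

$$\tau=\min\{m:\rho_m^2>bnx\},$$

with $\tau=\infty$ if there is no such $m$. Then $\{\ell_1>x\}=\{\tau\le p\}$. This stopping time is a discrete counterpart of the Riccati explosion time in [18]. Put

$$S_m=\sum_{i<2m}\xi_i,\qquad N_m=\sum_{i<2m}\nu_i\le2bnm .$$

For real $z>0$, replacing $x$ by $xz$ is equivalent to dividing every $\xi_i$ by $z$. The event $\{\tau=m\}$ depends only on the $\xi_i$ with $i<2m$. On that event we therefore need the likelihood ratio of those variables alone. Summing over $m$ gives the first identity below, and using all the variables gives the second:

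$$G(xz)=\mathbb E\bigl[z^{N_\tau}e^{-(z-1)S_\tau};\ \tau\le p\bigr]=z^\eta\,\mathbb E\bigl[e^{-(z-1)S};\ \tau\le p\bigr].$$

Both expressions are analytic for $\operatorname{Re}z>0$. The second gives the stated formula for $\psi$. The first gives

$$|G(x(1+iu))|\le G(x)\,\mathbb E\bigl[(1+u^2)^{bn\tau}\bigm|\tau\le p\bigr]. \tag{A.11}$$

Suppose $x\ge\frac12$ and $s\le(K+1)p^{2/3}$. Put $Y=\tau p^{-1/3}$ and $y_0=C\langle s\rangle^{2/5}$, with $C$ large. By Proposition A.1, for $y\ge0$,

$$\Pr[Y>y_0+y\mid\tau\le p]\le C\langle s\rangle^{1/2}e^{-c(y_0+y)^{3/2}}\le Ce^{-cy^{3/2}} .$$

Hence $\mathbb E[e^{\theta Y}\mid\tau\le p]\le Ce^{\theta y_0+C\theta^3}$ for $\theta\ge0$. In (A.11) take $u=\sigma v/x$ with $v$ real, so that $bn\tau u^2\le Cv^2Y$. Since $v^2\langle s\rangle^{2/5}\le|v|\langle s\rangle^{1/2}+v^6$, we obtain

$$|\bar F(s+iv)|\le C\bar F(s)\exp\bigl(C\langle s\rangle^{1/2}|v|+Cv^6\bigr).$$

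For $s\in\mathcal I_K$ and $|z|\le2p^{1/6}$, apply this bound at $s'=s+\operatorname{Re}z$. That is allowed because $\sigma|z|\le C/\sqrt n$. We have $\langle s'\rangle^{1/2}\le\langle s\rangle^{1/2}+|z|^{1/2}$, and Lemma 1(a) gives $\bar F(s')\le\bar F(s)e^{C\langle s\rangle^{1/2}|z|}$. This proves (2.1).

Finally, (A.11) implies

$$|\psi(u)|\le\bar F(s)\Bigl((1+u^2)^{-\eta/4}\Bigr)+\Pr[p/4<\tau\le p]$$

once the terms with $\tau>p/4$ are estimated using $N_\tau\le\eta$ in place of $N_\tau\le2bn\tau$. For $|u|\ge\epsilon/\sqrt n$, the first term is at most $e^{-cp}\bar F(s)$. By Proposition A.1, the second is at most $Ce^{-cp}\bar F(s)$. This proves (2.2). □

### A.3. Proof of Lemma 3

By conjugation we may assume $u>0$. Put $y=bnx$ and write

$$\psi(u)=(1+iu)^{-\eta}-\psi_0(u),\qquad \psi_0(u)=\mathbb E[e^{-iuS};\ \lambda_1\le y].$$

The first term has modulus at most $(M/(\eta u^2))^{M/2}$. It remains to bound $\psi_0$.

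Put $d_j=1-\lambda_j/y$ and $D_j=1+\varepsilon d_j$. For real $\varepsilon>-1$, the map $\lambda_j\mapsto\lambda_j/D_j$ is an increasing bijection of $[0,y]$. Its derivative is $(1+\varepsilon)/D_j^2$, and it multiplies $\lambda_i-\lambda_j$ by $(1+\varepsilon)/(D_iD_j)$. Changing variables in (1.1) gives

$$\psi_0(u)=(1+\varepsilon)^{p+bp(p-1)}\,\mathbb E\Bigl[\prod_jD_j^{-b(n+p-1)-1}\exp\Bigl(\lambda_j-\frac{(1+iu)\lambda_j}{D_j}\Bigr);\ \lambda_1\le y\Bigr].$$

The right side is analytic in $|\varepsilon|<1$. We may therefore set $\varepsilon=i\theta$ with $\theta=L^{-2}$. The prefactor is then bounded, $|D_j|\ge1$, and

$$\operatorname{Re}\Bigl(1-\frac{1+iu}{D_j}\Bigr)=\frac{\theta^2d_j^2-u\theta d_j}{1+\theta^2d_j^2}\le\theta^2d_j^2-\tfrac12u\theta d_j .$$

On $\{\lambda_1\le y\}$,

$$\sum_j\lambda_jd_j^2\le\frac{(py-S)^2}y\le2p\eta(x-1)^2+\frac{2p}\eta(\eta-S)_+^2 .$$

We have $p\eta(x-1)^2\le bL^4$ and $\Pr[\eta-S>a\sqrt\eta]\le e^{-a^2/2}$. So $\exp(2\theta^2\sum_j\lambda_jd_j^2)$ has bounded expectation on this event. By Cauchy–Schwarz,

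$$|\psi_0(u)|^2\le C\,\mathbb E\bigl[e^{-u\theta Q};\ \lambda_1\le y\bigr],\qquad Q=\sum_j\lambda_jd_j=\operatorname{Tr}(J-J^2/y). \tag{A.12}$$

On $\{\lambda_1\le y\}$ the matrix $J-J^2/y$ is positive semidefinite. Its trace is therefore at least the modulus of its $(j,j+1)$ entry:

$$Q\ge\chi_{2j-1}\chi_{2j}\,|1-\Gamma_j/y|,\qquad\Gamma_j=\xi_{2j-2}+\xi_{2j-1}+\xi_{2j}+\xi_{2j+1}.$$

We use the $4M$ indices $j=2,4,\dots,8M$, where $8M\le p/2$. The corresponding lower bounds are independent.

Let $0<a\le\frac14$. Markov's inequality gives

$$\Pr[\xi_{2j-1}\xi_{2j}\le an]\le\frac{an}{(\nu_{2j-1}-1)(\nu_{2j}-1)}\le Ca .$$

The variable $\Gamma_j$ is gamma with shape in $[2bn,4bn]$. We claim that the density of $\Gamma_j/y$ on $[\frac12,\frac32]$ is at most $CL$. If $x\ge\frac98$, this density is at most $Cy/\sqrt n\le Cx\sqrt n\le CL$. If $x<\frac98$, then $\frac32y$ is at most $\frac{27}{32}$ of the shape, and Stirling's formula bounds the density by $Cne^{-cn}$. This proves the claim, and hence

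$$\Pr\bigl[|1-\Gamma_j/y|\le\sqrt a\bigr]\le CL\sqrt a .$$

Combining the two estimates and using independence,

$$\Pr[Q\le a\sqrt n,\ \lambda_1\le y]\le(CL^2a)^{2M}.$$

This bound is trivial for $a>\frac14$, so it holds for all $a>0$. Integrating it in (A.12) yields

$$|\psi_0(u)|^2\le C\Bigl(\frac{L^2}{u\theta\sqrt n}\Bigr)^{2M}=C\Bigl(\frac{L^4}{u\sqrt n}\Bigr)^{2M}.$$

Since $\sqrt\eta\le CL\sqrt n$, the lemma follows. □
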